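\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\X}{\mathcal X}
\newcommand{\Lat}{\mathcal L}
\newcommand{\bY}{\mathbf Y}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\En}{\mathcal E}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{Posterior Convergence of Stochastic Process Regression
Along Arbitrary Designs Under Lattice Priors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chatterjee and Bhattacharya (2018) studied regression with a smooth stochastic process
prior, errors of unknown scale, and a true function that need not be smooth. We ask whether
one such prior can predict correctly for every continuous regression function along every
sequence of covariates, and we show that it can. The errors are independent, with a known
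symmetric unimodal shape from a class containing the normal, double exponential, logistic and
Student densities. For each $d$ we construct a prior on $C^\infty([0,1]^d)$ such that, for
every continuous truth and every non-random, random or adaptive design, the posterior is
almost surely consistent in the supremum norm over the limit points of the design. If the true
error scale is in the support of its prior, the one-step-ahead predictive distribution also
approaches the true one in total variation, almost surely. At a bounded discontinuous truth
the posterior has no asymptotic overshoot, but no prior on continuous functions predicts
correctly along all designs. A second, explicit prior on piecewise affine functions has the
same convergence properties. For Lipschitz truths and any design, it also contracts at all
points at the rate set by the local number of observations, up to a power of $\log\log n$.
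Both priors are log-supermodular distributions on countable lattices of functions.
\\[2mm]
{\bf Keywords:} {\it Adaptive design; Log-supermodularity; Misspecification; Posterior
predictive distribution; Supremum norm; Thick-tailed errors.}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Posterior consistency in nonparametric regression is usually a statement about an average
error. \cite{Choi07} and \cite{Choi09} prove results of this kind for smooth truths, with
Gaussian and general process priors respectively. \cite{Coram06} obtain $L^1$ consistency in
binary regression without any smoothness. \cite{CB18} use the theory of \cite{Shalizi09} to
treat priors with continuously differentiable paths, thick-tailed errors of unknown scale, and
truths outside the parameter space. They measure error by the Kullback--Leibler (KL)
divergence rate, which is an average over the limiting distribution of the covariates.

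One conclusion of \cite{CB18} is not about an average. Their Theorem~7 asserts that the
one-step-ahead posterior predictive distribution approaches the true predictive distribution
almost surely, even when the truth is not smooth. This property is known as weak merging
\citep{Kalai94}. It concerns the posterior at the single point $x_n$, which may lie in a
region that the design hardly ever visits, and the KL divergence rate does not see such
regions. We are led to the following question.

\begin{quote}
Is there a stochastic process prior with smooth paths whose predictions merge with the truth
for \emph{every} continuous regression function, along \emph{every} design?
\end{quote}

Outside the Bayesian framework the analogous problem is solved: \cite{Kulkarni02} give nearest
neighbour and kernel rules, with data-dependent neighbourhoods, that are consistent along
arbitrary covariate processes. A posterior has no such freedom. It is driven by one global
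likelihood, and precise data in one place can distort it elsewhere. For instance, a centred
Gaussian process with covariance $e^{-(x-x')^2}$, conditioned to take the values $\pm\sqrt t$
at $\pm t$, has mean
\[
\sqrt t\;\frac{e^{-(x-t)^2}-e^{-(x+t)^2}}{1-e^{-4t^2}}\sim\frac{xe^{-x^2}}{\sqrt t},
\qquad t\downarrow0,\ x\neq 0,
\]
although these values come from a fixed continuous function.

The closest results that we know restrict the design, restrict the truth, or average over
time. For noiseless kriging, \cite{Vazquez10} showed that a claim of consistency for all
continuous functions had a flawed proof, and that under a spectral condition the property is
equivalent to boundedness of a Lebesgue constant. Such bounds are available for certain
Sobolev kernels at quasi-uniform points \citep{Hangelbroek10,Ehring25}. Supremum norm and
local posterior rates \citep{Castillo14,Hoffmann15,Yoo16,Rockova24} assume a H\"older truth
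and, in regression, white noise or a regular design. Bounds on cumulative prediction loss
\citep{Seeger08,Ryabko18} need much less, but they allow infinitely many bad predictions.

We answer the question affirmatively in every dimension. Our prior has infinitely
differentiable paths and meets the conditions that \cite{CB18} place on a general process
prior. The design may depend on past responses, and the errors may be as thick-tailed as the
Cauchy distribution. We prove more than merging. The posterior is accurate at all points
having enough observations nearby, where ``enough'' and ``nearby'' depend neither on the
sample size nor on the rest of the design. We also show that continuity of the truth is
necessary for merging along all designs.

For Lipschitz truths, a second prior attains the natural design-dependent local rate up to a
power of $\log\log n$. Rates of this type were obtained for frequentist estimators in one
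dimension, with independent covariates, by \cite{Gaiffas09} and \cite{SHZ24}. We know of no
earlier posterior that attains them without conditions on the design.

\subsection{An overview of the argument}
\label{subsec:overview}

Write $f\vee g$ and $f\wedge g$ for the pointwise maximum and minimum. Whatever the design and
the error density, a regression likelihood satisfies
\begin{equation}
L_n(f)L_n(g)=L_n(f\wedge g)L_n(f\vee g),
\label{eq:modular}
\end{equation}
because the same two numbers occur on both sides at each design point. Suppose that the prior
is discrete, with masses obeying $p(f)p(g)\leq p(f\wedge g)p(f\vee g)$. We shall see that the
posterior then satisfies, for any $h\geq g$ in the support,
\begin{equation}
\pi(\eta\vee g=h\mid\sigma,\bY_n)\leq\frac{p(h)L_n(h)}{p(g)L_n(g)}.
\label{eq:key}
\end{equation}
The marginal likelihood has disappeared. If $g$ lies above the truth, then $h$ is further from
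the truth than $g$ at every point, and the likelihood ratio stays bounded. Hence
(\ref{eq:key}) controls the part of $\eta$ that rises above $g$, however complicated the data
force the rest of $\eta$ to be. A function below the truth gives the other side.

The condition on $p$ is the lattice condition of \cite{FKG71}, and (\ref{eq:key}) is an easy
case of the four functions theorem of \cite{AD78}. Comparing a function with its truncation is
the classical way to prove a maximum principle, and \cite{SHZ24} use a related local
comparison for least squares. We also borrow the summability of powers of the prior masses
from \cite{Barron91} and \cite{Walker04}, and the submodularity of cut functions from
combinatorial optimization \citep[see][]{Bach13}. What has to be supplied is a prior with the
lattice property, full support and smooth paths, together with bounds on (\ref{eq:key}) that
are uniform in the time, the design and the error scale.

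Section~\ref{sec:setup} states the assumptions and the results on existence, posterior
convergence and prediction. Section~\ref{sec:rate} describes the explicit prior and its rate,
and Section~\ref{sec:conclusion} concludes. All proofs are in the supplement that follows.

\section{The regression setup with a lattice prior}
\label{sec:setup}

We work with the general model of \cite{CB18}:
\begin{equation}
y_i=\eta(x_i)+\epsilon_i,\qquad
\epsilon_i\sim\phi_\sigma=\sigma^{-1}\phi(\cdot/\sigma),\qquad
(\eta,\sigma)\sim\pi=\pi_\eta\otimes\pi_\sigma .
\label{eq:model}
\end{equation}
The true parameter is $(\eta_0,\sigma_0)$, and $P$ and $E$ refer to it. The posterior
$\pi(\cdot\mid\bY_n)$ is proportional to $L_n\,d\pi$, where
$L_n(\eta,\sigma)=\prod_{i\leq n}\phi_\sigma(y_i-\eta(x_i))$. We write $\|\cdot\|$ for the
supremum norm.

\subsection{Assumptions}

\begin{itemize}
\item[(B1)] The covariate space $\X$ is a compact metric space, with distance written
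$|x-x'|$. On $[0,1]^d$ we use the maximum norm.

\item[(B2)] For some filtration $(\mathcal F_n)$, the point $x_n$ is
$\mathcal F_{n-1}$-measurable. The true error $\epsilon_n=y_n-\eta_0(x_n)$ is
$\mathcal F_n$-measurable, is independent of $\mathcal F_{n-1}$, and has density
$\phi_{\sigma_0}$. Any such sequence $(x_n)$ is called a \emph{design}.

\item[(B3)] Put $\ell=-\log\phi$. Either $\phi$ is the standard normal density, or the
following two conditions hold.
\begin{itemize}
\item[(i)] $\ell$ is even, continuous, and twice continuously differentiable on $(0,\infty)$,
where $\ell'>0$ and both $\ell'(z)$ and $z\ell''(z)$ are bounded.
\item[(ii)] For each $a>0$ there is $s>0$ with $\int e^{s\ell(az)}\phi(z)\,dz<\infty$.
\end{itemize}

\item[(B4)] The function $\eta_0$ is bounded and Borel measurable.

\item[(B5)] $\pi_\sigma$ is any probability measure on $(0,\infty)$, and $\pi_\eta$ is a
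\emph{lattice prior}. By this we mean:
\begin{itemize}
\item[(P1)] $\pi_\eta$ is carried by a countable dense set $\Lat\subset C(\X)$ that is closed
under $\vee$ and $\wedge$, and it gives each $f\in\Lat$ a mass $p(f)>0$;
\item[(P2)] $p(f)p(g)\leq p(f\wedge g)p(f\vee g)$ for all $f,g\in\Lat$;
\item[(P3)] $\sum_{f\in\Lat}p(f)^s<\infty$ for all $s>0$.
\end{itemize}
\end{itemize}

\subsubsection{Discussion of the assumptions}

Condition (B2) contains the random and non-random designs of \cite{CB18}, on placing the whole
design in $\mathcal F_0$. It also permits replication, clustering and sequential selection.
The empirical distribution of the covariates need not converge.

The double exponential, the logistic and all Student densities satisfy (B3). The normal
density satisfies (B3)(ii) as well. Compared with the symmetric log-Lipschitz densities of
\cite{CB18}, we add unimodality, some smoothness away from zero and the tail regularity (ii).
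We need neither log-concavity nor a finite mean.

Nothing is assumed about the tails of $\pi_\sigma$. Its support has to contain $\sigma_0$ only
for the result on prediction. The lattice structure, on the other hand, cannot simply be
dropped: Section~\ref{subsec:example} shows that dense support and (P3) are not enough.

\subsection{Existence of lattice priors}

The maximum of two smooth functions is rarely smooth, so (P1) may seem incompatible with
smooth paths. It is compatible if any two functions in $\Lat$ have contact of infinite order
wherever they meet, and we show that such a family can be dense.

\begin{theorem}
\label{thm:exist}
Every compact metric space carries a lattice prior. On $[0,1]^d$, for every $d$, there is a
lattice prior with $\Lat\subset C^\infty([0,1]^d)$ and
\begin{equation}
\int\exp\Big(\|\eta\|^2+\sum_{k=1}^d\|\partial_k\eta\|^2\Big)\,d\pi_\eta<\infty.
\label{eq:tails}
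\end{equation}
\end{theorem}

By Markov's inequality, this prior satisfies the tail condition (A6) of \cite{CB18} for every
value of their constant $\beta$. It also satisfies their smoothness condition (A2).

\subsection{Posterior convergence}

Let $N_n(x,r)=\#\{i\leq n:|x_i-x|\leq r\}$. For $\delta>0$ define the envelopes
\[
\eta^+_\delta(x)=\sup_{|x'-x|\leq\delta}\eta_0(x')+\delta,\qquad
\eta^-_\delta(x)=\inf_{|x'-x|\leq\delta}\eta_0(x')-\delta .
\]
If $\eta_0$ is continuous, both tend to $\eta_0$ uniformly as $\delta\downarrow0$. Our main
result is a finite-sample statement.

\begin{theorem}
\label{thm:main}
Assume (B1)--(B5), and let $0<\delta<1$. There are $r>0$ and $N\geq1$, not depending on the
design, such that with probability at least $1-\delta$, simultaneously for all $n$,
\[
\pi\Big(\eta^-_\delta(x)\leq\eta(x)\leq\eta^+_\delta(x)
\text{ for all $x$ with }N_n(x,r)\geq N\;\Big|\;\bY_n\Big)\geq1-\delta .
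\]
\end{theorem}

Let $\X_\infty$ be the set of subsequential limits of $(x_n)$. It is the whole cube for a
design that is dense in $[0,1]^d$. For independent covariates with law $Q$ it is almost surely
the support of $Q$.

\begin{theorem}
\label{thm:sup}
Assume (B1)--(B5). Almost surely, for every $\delta>0$,
\[
\pi\big(\eta^-_\delta\leq\eta\leq\eta^+_\delta\text{ on }\X_\infty\mid\bY_n\big)\to1 .
\]
In particular, if $\eta_0$ is continuous, then almost surely, for every $\delta>0$,
\[
\pi\Big(\sup_{x\in\X_\infty}|\eta(x)-\eta_0(x)|>\delta\;\Big|\;\bY_n\Big)\to0 .
\]
\end{theorem}

\subsection{Prediction under misspecification}

The best possible and the posterior predictive distributions of $y_n$, given $x_n$ and the
past, are the distributions $P^n$ and $F^n_\pi$ with densities
\[
\phi_{\sigma_0}(\cdot-\eta_0(x_n))\qquad\text{and}\qquad
\int\phi_\sigma(\cdot-\eta(x_n))\,d\pi(\eta,\sigma\mid\bY_{n-1}).
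\]
Let $\rho_{TV}$ be the total variation distance. Convergence in $\rho_{TV}$ is equivalent to
convergence in the Hellinger distance.

\begin{theorem}
\label{thm:pred}
Assume (B1)--(B4).
\begin{itemize}
\item[(a)] Suppose that (B5) holds, that $\sigma_0$ is in the support of $\pi_\sigma$, and
that $\eta_0$ is continuous. For each $\delta>0$ there is $M_\delta<\infty$, not depending on
the design, such that
\[
P\big(\#\{n:\rho_{TV}(P^n,F^n_\pi)>\delta\}\leq M_\delta\big)\geq1-\delta .
\]
Consequently $\rho_{TV}(P^n,F^n_\pi)\to0$ almost surely, along every design.
\item[(b)] Suppose that $\eta_0$ is not continuous, and let $\pi$ be any prior on
$C(\X)\times(0,\infty)$. Every non-random design can be changed at the times
$n=2,4,8,\ldots$ into a non-random design with $\limsup_nE\rho_{TV}(P^n,F^n_\pi)>0$.
\end{itemize}
\end{theorem}

Theorems~\ref{thm:exist} and \ref{thm:pred} answer our question. Among bounded truths, the
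smooth prior of Theorem~\ref{thm:exist} merges along all designs exactly at the continuous
ones, and no prior with continuous paths does so on a larger class.

The change in (b) does not affect limiting frequencies, and so does not affect the KL
divergence rate. With predictive distributions defined as above, merging at a discontinuous
truth therefore cannot follow from that rate alone. This qualifies Theorem~7 of \cite{CB18}.
What holds at a discontinuity is Theorem~\ref{thm:sup}: the posterior asymptotically stays
between the local infimum and the local supremum of the truth, so there is no Gibbs
phenomenon.

\section{An explicit lattice prior}
\label{sec:rate}

\subsection{Construction}
\label{subsec:explicit}

For $f\in C(\X)$ let $U_f=\{(x,v)\in\X\times\R:v<f(x)\}$. We say that $f$ \emph{splits} a set
$B\subset\X\times\R$ if $B$ meets both $U_f$ and its complement.

Now let $\X=[0,1]^d$, with coordinates $x^{(1)},\ldots,x^{(d)}$. For $j\geq0$ put
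$m_j=\lceil\log(j+2)\rceil$ and
\[
\mathcal A_j=\big\{x\mapsto a+bx^{(k)}:\ a\in2^{-j}\Z,\ b\in\Z,\ |b|\leq m_j,\
1\leq k\leq d\big\}.
\]
The sets $U_f$, $f\in\mathcal A_j$, generate a partition of $\X\times\R$. We call its members
the \emph{cells of level $j$}, and write $S_j(f)$ for the number of them that $f$ splits. Let
$\Lat$ consist of all functions obtained from $\bigcup_j\mathcal A_j$ by finitely many maxima
and minima. For $f\in\Lat$, with positive and negative parts $f_+$ and $f_-$, define
\begin{equation}
p(f)\propto e^{-\En(f)},\qquad
\En(f)=\|f_+\|^2+\|f_-\|^2+\sum_{j\geq0}m_j^{2d+3}S_j(f).
\label{eq:explicit}
\end{equation}
This prior depends on nothing but $d$.

\subsection{Rate of convergence}

Define the local rate
\[
r_n(x)=\inf_{r>0}\bigg\{r+\sqrt{\frac{\log n}{N_n(x,r)}}\bigg\},
\]
where division by zero gives $+\infty$. It balances the bias of a local average, for a
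Lipschitz truth, against its random error.

\begin{theorem}
\label{thm:rate}
Formula (\ref{eq:explicit}) defines a lattice prior on $[0,1]^d$. Use it with any
$\pi_\sigma$, assume (B2) and (B3), and let $\eta_0$ be Lipschitz. Then almost surely
\[
\pi\Big(|\eta(x)-\eta_0(x)|\wedge1\leq(\log\log n)^{2d+3}\,r_n(x)
\text{ for all }x\in[0,1]^d\;\Big|\;\bY_n\Big)\to1 .
\]
\end{theorem}

Suppose that the covariates are independent draws from a density bounded away from zero. The
binomial Chernoff bound then gives $\sup_xr_n(x)=O\big((\log n/n)^{1/(d+2)}\big)$ almost
surely, which is the minimax supremum norm rate for Lipschitz functions \citep{Stone82}. Where
a design is more concentrated, the bound of the theorem improves accordingly.

\section{Conclusion}
\label{sec:conclusion}

A regression likelihood is compatible with pointwise maxima and minima. If the prior is
compatible with them too, the posterior obeys a maximum principle, and observations in one
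region cannot spoil it in another. This gives uniform posterior convergence and predictive
merging for all continuous truths without any condition on the design, and it can be achieved
with smooth paths in every dimension.

The results have limits. The shape of the error density is assumed known. The priors are
discrete, and we give no sampling algorithm. The rate is proved only for the piecewise affine
prior and for Lipschitz truths. We do not know whether a lattice prior can adapt to all
H\"older exponents along arbitrary designs.

\newpage
\renewcommand\thesection{S-\arabic{section}}
\setcounter{section}{0}

\begin{center}
{\LARGE\bf Supplementary Material}
\end{center}

\section{Preliminaries}
\label{sec:prelim}

We use two standard inequalities. Ville's inequality \citep{Ville39} states that a nonnegative
supermartingale with initial value $w$ ever exceeds $e^t$ with probability at most $we^{-t}$.
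Hoeffding's lemma \citep{Hoeffding63} states that $Ee^{\lambda(X-EX)}\leq e^{\lambda^2a^2/2}$
for all real $\lambda$ when $|X|\leq a$.

Put $R_n(\eta,\sigma)=L_n(\eta,\sigma)/L_n(\eta_0,\sigma_0)$. Since $R_n>0$ and
$E\int R_n\,d\pi=1$, the posterior is almost surely well defined. For a function $u$ on $\X$
let
\[
D_n(u)=\sum_{i=1}^n\big(u(x_i)^2\wedge1\big).
\]

A functional $\En$ is \emph{submodular} if $\En(f\wedge g)+\En(f\vee g)\leq\En(f)+\En(g)$.
Thus (P2) says that $-\log p$ is submodular.

\begin{lemma}
\label{lem:cut}
For every nonempty $B\subset\X\times\R$, the functional
$f\mapsto\mathbf 1\{f\text{ splits }B\}$ is submodular. So are $f\mapsto\|f_+\|^2$ and
$f\mapsto\|f_-\|^2$.
\end{lemma}

\begin{proof}
We have $U_{f\vee g}=U_f\cup U_g$ and $U_{f\wedge g}=U_f\cap U_g$. Let $\Phi(f)$ be either
$\mathbf 1\{B\cap U_f\neq\emptyset\}$ or $\|f_+\|^2$. Then
$\Phi(f\vee g)=\max\{\Phi(f),\Phi(g)\}$ and $\Phi(f\wedge g)\leq\min\{\Phi(f),\Phi(g)\}$, so
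$\Phi$ is submodular. The same argument with $\vee$ and $\wedge$ interchanged applies to
$\mathbf 1\{B\setminus U_f\neq\emptyset\}$ and to $\|f_-\|^2$. The splitting indicator is the
sum of the two indicators minus one.
\end{proof}

\section{Construction of lattice priors and proof of Theorem \ref{thm:exist}}

\subsection{Verification of (P1) with smooth functions}

\begin{lemma}
\label{lem:smooth}
There is a countable subset of $C^\infty([0,1]^d)$ that is dense in $C([0,1]^d)$ and closed
under $\vee$ and $\wedge$.
\end{lemma}

\begin{proof}
We work on the torus $\mathbb T=\R^d/2\Z^d$ and restrict to the cube at the end. Call a family
of smooth functions \emph{tangent} if any two members have the same Taylor series at every
point where their values agree.

\emph{Step 1: the lattice generated by a tangent family is tangent.}
Let $f$ and $g$ be members, and put $u=f-g$. For a multi-index $\alpha$, the function
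$\mathbf 1_{\{u>0\}}\partial^\alpha u$ is smooth off the zero set of $u$. At a zero $z$ of $u$
it is $O(|x-z|^2)$, so it is differentiable there with derivative zero. By induction $u_+$ is
smooth, with $\partial^\alpha u_+=\mathbf 1_{\{u>0\}}\partial^\alpha u$. Thus $f\vee g=g+u_+$
and $f\wedge g=f-u_+$ are smooth, and at each point each of them has the Taylor series of $f$
or of $g$. Adjoining them to the family keeps it tangent, and we iterate.

\emph{Step 2: extension.}
Let $\mathcal P$ be a tangent family with $m\geq1$ members, let $q\in C(\mathbb T)$, and let
$\delta>0$. We find a smooth $g$ with $\|g-q\|<\delta$ such that $\mathcal P\cup\{g\}$ is
tangent.

Let $f_1\leq\cdots\leq f_m$ be the pointwise order statistics of $\mathcal P$. They lie in the
lattice generated by $\mathcal P$, since $f_k$ is the minimum of the maxima of the $k$-element
subfamilies. Choose constants $f_0<f_1\wedge q$ and $f_{m+1}>f_m\vee q$. By Step~1,
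$\mathcal P\cup\{f_0,\ldots,f_{m+1}\}$ is tangent. Let $\chi$ be smooth, equal to $0$ on
$(-\infty,0]$, equal to $1$ on $[1,\infty)$, and strictly increasing on $[0,1]$. Define
\[
\Theta(x,s)=f_0+\sum_{k=0}^m\big(f_{k+1}(x)-f_k(x)\big)\chi(s-k).
\]
This function is smooth and nondecreasing in $s$, and it runs from $f_0$ at $s=0$ to $f_{m+1}$
at $s=m+1$.

For each $z\in\mathbb T$ choose $s_z\in[0,m+1]$ with $\Theta(z,s_z)=q(z)$. Then
$|\Theta(\cdot,s_z)-q|<\delta$ on a neighbourhood of $z$. Take a finite subcover, and average
the corresponding constants $s_z$ with a subordinate smooth partition of unity. This gives a
smooth function $s:\mathbb T\to[0,m+1]$. By monotonicity of $\Theta$, the function
$g(x)=\Theta(x,s(x))$ satisfies $\|g-q\|<\delta$.

To check tangency, fix $x$ and choose $k\in\{0,\ldots,m\}$ with $s(x)\in[k,k+1]$. All
derivatives of $\chi$ vanish outside $(0,1)$. So $g$ has the same Taylor series at $x$ as
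$f_k+(f_{k+1}-f_k)\chi(s-k)$. If $s(x)\in\{k,k+1\}$ or $f_k(x)=f_{k+1}(x)$, this is the Taylor
series of $f_k$ or of $f_{k+1}$, and hence that of every member of $\mathcal P$ whose value at
$x$ is $g(x)$. Otherwise $f_k(x)<g(x)<f_{k+1}(x)$, and no member of $\mathcal P$ has that
value at $x$.

\emph{Step 3.}
Let $(q_k)$ be dense in $C(\mathbb T)$. Start from $\{0\}$ and apply Step~2 successively with
$q=q_k$ and $\delta=1/k$. The result is a countable dense tangent family. The lattice that it
generates is countable, and it consists of smooth functions by Step~1.
\end{proof}

\subsection{Verification of (P2) and (P3)}

\begin{lemma}
\label{lem:energy}
Let $\Lat=\{f_1,f_2,\ldots\}\subset C(\X)$ be closed under $\vee$ and $\wedge$. For every
$W:\Lat\to[0,\infty)$ there is a finite submodular functional $\En$ on $\Lat$ with
$\En\geq W$.
\end{lemma}

\begin{proof}
For $j\geq0$, let $\tilde S_j(f)$ be the number of sets split by $f$ in the finite partition
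of $\X\times\R$ generated by $U_{f_1},\ldots,U_{f_j}$. For $j=0$ this is the trivial
partition. Put $\Lat_j=\{f\in\Lat:\tilde S_j(f)=0\}$. If $f\in\Lat_j$, then $U_f$ is a union
of members of the $j$th partition. Since $U_f$ determines $f$, the set $\Lat_j$ is finite.
Moreover $\Lat_0=\emptyset$, $\Lat_j\subset\Lat_{j+1}$ and $f_j\in\Lat_j$. Define
\[
\En(f)=\sum_{j\geq0}\lambda_j\tilde S_j(f),\qquad\lambda_j=\max_{g\in\Lat_{j+1}}W(g).
\]
For each $f$ only finitely many terms are nonzero, and $\En$ is submodular by
Lemma~\ref{lem:cut}. Each $f$ lies in $\Lat_{j+1}\setminus\Lat_j$ for some $j$, and then
$\En(f)\geq\lambda_j\geq W(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
For general $\X$, enumerate without repetition the lattice generated by a countable dense
subset of $C(\X)$, and take $W(f_k)=k$. For the cube, use the lattice of
Lemma~\ref{lem:smooth} and take $W(f_k)=k+\|f_k\|^2+\sum_l\|\partial_lf_k\|^2$. In both cases
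let $p\propto e^{-\En}$, with $\En$ from Lemma~\ref{lem:energy}. Then (P1) and (P2) hold. The
bound $\En\geq W$ gives (P3) and, on the cube, (\ref{eq:tails}).
\end{proof}

\section{A one-sided bound for the posterior}

\subsection{The lattice inequality}

\begin{lemma}
\label{lem:key}
Under (P1) and (P2), inequality (\ref{eq:key}) holds with $L_n=L_n(\cdot,\sigma)$, for all
data, all $\sigma>0$ and all $g\leq h$ in $\Lat$.
\end{lemma}

\begin{proof}
Put $w(f)=p(f)L_n(f,\sigma)$. This is positive, and it is summable because $\phi$ is bounded.
If $f\vee g=h$, then (P2) and (\ref{eq:modular}) give $w(f)\leq w(f\wedge g)w(h)/w(g)$. Such
an $f$ equals $(f\wedge g)+h-g$, so the map $f\mapsto f\wedge g$ is injective on
$\{f:f\vee g=h\}$. Summing over this set,
\[
\sum_{f:\,f\vee g=h}w(f)\leq\frac{w(h)}{w(g)}\sum_{f\in\Lat}w(f).\qedhere
\]
\end{proof}

\subsection{Likelihood ratios of ordered functions}

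\begin{lemma}
\label{lem:lr}
Assume (B1)--(B4). Fix $I=[\sigma_1,\sigma_2]\subset(0,\infty)$ and $M>0$. There are constants
$c,C>0$, depending only on $\phi$, $\sigma_0$, $I$ and $M$, with the following property. If
$g\leq h$ are continuous, $0\leq g-\eta_0\leq M$ and $t>0$, then with probability at least
$1-3e^{-t}$,
\[
\log\frac{L_n(h,\sigma)}{L_n(g,\sigma)}\leq Ct-cD_n(h-g)
\qquad\text{for all $n$ and all $\sigma\in I$}.
\]
\end{lemma}

\begin{proof}
Put $a_i=(g-\eta_0)(x_i)\in[0,M]$ and $u_i=(h-g)(x_i)\geq0$. Both are
$\mathcal F_{i-1}$-measurable. The log likelihood ratio is $\sum_{i\leq n}X_i(\sigma)$, where
\[
X_i(\sigma)=\ell\Big(\frac{\epsilon_i-a_i}{\sigma}\Big)
-\ell\Big(\frac{\epsilon_i-a_i-u_i}{\sigma}\Big).
\]

\emph{Large increments.}
If $u_i>\Lambda$, then for all $\sigma\in I$,
\[
X_i(\sigma)\leq\xi_\Lambda(\epsilon_i)
:=\ell\Big(\frac{|\epsilon_i|+M}{\sigma_1}\Big)
-\ell\Big(\frac{(\Lambda-|\epsilon_i|)_+}{\sigma_2}\Big).
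\]
The first term is at most $\max\{\ell(2\epsilon_i/\sigma_1),\ell(2M/\sigma_1)\}$. By (B3)(ii)
it has an exponential moment of some order $s>0$. Also $\ell\geq\ell(0)$, and
$\ell(z)\to\infty$ as $z\to\infty$. By dominated convergence we can fix $\Lambda\geq1$ with
$E\exp\{s(\xi_\Lambda(\epsilon_1)+1)\}\leq1$. Ville's inequality shows that with probability
at least $1-e^{-t}$,
\begin{equation}
\sum_{i\leq n:\,u_i>\Lambda}X_i(\sigma)\leq\frac ts-\#\{i\leq n:u_i>\Lambda\}
\qquad\text{for all $n$ and $\sigma\in I$}.
\label{eq:large}
\end{equation}

\emph{Drift of the small increments.}
The function $\psi_\sigma(e)=\sigma^{-1}\ell'(e/\sigma)$, $e\neq0$, is odd, and
\begin{equation}
X_i(\sigma)=-\int_{a_i}^{a_i+u_i}\psi_\sigma(v-\epsilon_i)\,dv .
\label{eq:score}
\end{equation}
Let $M'=M+\Lambda$. For $0\leq v\leq M'$,
\[
E\psi_\sigma(v-\epsilon_1)=\int_0^\infty\psi_\sigma(e)
\big\{\phi_{\sigma_0}(e-v)-\phi_{\sigma_0}(e+v)\big\}\,de .
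\]
The integrand is nonnegative, because $|e-v|\leq e+v$. For $e\in[M'+1,M'+2]$, the term in
braces is at least $2v\min_{[1,2M'+2]}|\phi'_{\sigma_0}|$, and $\psi_\sigma(e)$ is bounded away
from zero uniformly in $\sigma\in I$. So $E\psi_\sigma(v-\epsilon_1)\geq c_1v$ for a constant
$c_1>0$, and
\begin{equation}
E\big(X_i(\sigma)\mid\mathcal F_{i-1}\big)\leq-c_1u_i^2/2
\qquad\text{when }u_i\leq\Lambda .
\label{eq:drift}
\end{equation}

\emph{Fluctuation of the small increments.}
Put
\[
Z_n(\sigma)=\sum_{i\leq n:\,u_i\leq\Lambda}
\big\{X_i(\sigma)-E(X_i(\sigma)\mid\mathcal F_{i-1})\big\},
\qquad V_n=\sum_{i\leq n:\,u_i\leq\Lambda}u_i^2 .
\]
For each $\sigma\in I$, both $Z_n(\sigma)$ and its derivative $Z_n'(\sigma)$ are martingales.
We claim that their increments are conditionally sub-Gaussian with variance factor
$C_1^2u_i^2$, for a constant $C_1$. For normal errors the increments are
$\sigma^{-2}u_i\epsilon_i$ and $-2\sigma^{-3}u_i\epsilon_i$, and the claim is clear. In the
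other case, $\psi_\sigma(e)$ and
$\partial_\sigma\psi_\sigma(e)=-\sigma^{-2}\{\ell'(z)+z\ell''(z)\}$, with $z=e/\sigma$, are
bounded for $\sigma\in I$ and $e\neq0$. The claim then follows from (\ref{eq:score}) and
Hoeffding's lemma.

Let $\omega=1+\sigma_2-\sigma_1$ and $\lambda>0$. We have
$\sup_IZ_n\leq|Z_n(\sigma_1)|+\int_I|Z_n'(\sigma)|\,d\sigma$. By Jensen's inequality,
\[
\exp\Big(\frac\lambda\omega\sup_IZ_n\Big)\leq
\frac2\omega\Big\{\cosh\big(\lambda Z_n(\sigma_1)\big)
+\int_I\cosh\big(\lambda Z_n'(\sigma)\big)\,d\sigma\Big\}.
\]
The right side, multiplied by $\exp(-\lambda^2C_1^2V_n/2)$, is a nonnegative supermartingale
with initial value $2$. Take $\lambda=c_1/(2\omega C_1^2)$. By Ville's inequality, with
probability at least $1-2e^{-t}$,
\begin{equation}
\sup_IZ_n\leq\omega t/\lambda+c_1V_n/4\qquad\text{for all }n.
\label{eq:fluct}
\end{equation}
Combining (\ref{eq:large}), (\ref{eq:drift}) and (\ref{eq:fluct}) proves the lemma, with
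$C=1/s+\omega/\lambda$ and $c=\min\{1,c_1/4\}$.
\end{proof}

\subsection{The resulting bound}

\begin{lemma}
\label{lem:barrier}
Assume (B1)--(B5), and let $I$, $M$, $c$ and $C$ be as in Lemma~\ref{lem:lr}. Put
$C'=3\sum_fp(f)^{1/(2C)}<\infty$. If $g\in\Lat$, $0\leq g-\eta_0\leq M$ and $t>0$, then with
probability at least $1-C'e^{-t}$,
\begin{equation}
\pi(\eta\vee g=h\mid\sigma,\bY_n)\leq\frac{p(h)^{1/2}}{p(g)}\exp\{Ct-cD_n(h-g)\}
\label{eq:barrier}
\end{equation}
for all $n$, all $\sigma\in I$ and all $h\in\Lat$. The same holds with $\eta\wedge g$ in place
of $\eta\vee g$ if $0\leq\eta_0-g\leq M$.
\end{lemma}

\begin{proof}
The left side vanishes unless $h\geq g$. For each such $h$, apply Lemma~\ref{lem:lr} with
$t+\log(1/p(h))/(2C)$ in place of $t$. Take a union bound over $h$ and use
Lemma~\ref{lem:key}. For the last assertion, change the signs of $y_i$, $\eta$ and $\eta_0$;
this preserves all the assumptions.
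\end{proof}

\section{The posterior of the scale}

\begin{lemma}
\label{lem:scale}
Assume (B1)--(B5), and write $I_\kappa=[\sigma_0/\kappa,\sigma_0\kappa]$. There are $\kappa>1$
and $\gamma>0$ such that, uniformly over designs,
\[
P\big(\pi(\sigma\notin I_\kappa\mid\bY_n)>e^{-\gamma n}\text{ for some }n\geq n_0\big)\to0
\qquad\text{as }n_0\to\infty .
\]
If $\eta_0$ is continuous and $\sigma_0$ is in the support of $\pi_\sigma$, this holds for
every $\kappa>1$, with $\gamma$ depending on $\kappa$.
\end{lemma}

\begin{proof}
\emph{Affinities.}
Let $\alpha(\sigma)=\int(\phi_{\sigma_0}\phi_\sigma)^{1/2}$. Both densities are even and
decreasing in $|z|$. By the Hardy--Littlewood rearrangement inequality, shifting one of them
cannot increase this integral. Successive conditioning gives
$ER_n(f,\sigma)^{1/2}\leq\alpha(\sigma)^n$ for every $f$.

The function $\alpha$ is continuous and positive, and $\alpha(\sigma)<1$ for
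$\sigma\neq\sigma_0$. Let $\zeta$ have density $\phi$, and put
$\varrho=\max\{\sigma/\sigma_0,\sigma_0/\sigma\}$. Split the integral at
$|z|=(\sigma\sigma_0)^{1/2}$ and apply the Cauchy--Schwarz inequality to each part:
\[
\alpha(\sigma)\leq P(|\zeta|\leq\varrho^{-1/2})^{1/2}+P(|\zeta|>\varrho^{1/2})^{1/2}.
\]
Unimodality gives $\phi(z)\leq1/(2|z|)$, so (B3)(ii) implies $E|\zeta|^s<\infty$ for some
$s>0$. Since $\phi$ is also bounded, $\alpha(\sigma)$ is at most a constant times a negative
power of $\varrho$. In particular $\bar\alpha=\sup\{\alpha(\sigma):\varrho\geq\kappa\}$ is
less than one for every $\kappa>1$, and it tends to zero as $\kappa\to\infty$.

\emph{Numerator.}
Choose an integer $m$ so large that $q=\kappa^{1/m}\leq\bar\alpha^{-1/2}$. If
$\sigma_0q^{k-1}<\sigma\leq\sigma_0q^k$, then $\phi_\sigma\leq q\,\phi_{\sigma_0q^k}$ by
unimodality. If also $\sigma\notin I_\kappa$, then $|k|\geq m$. Therefore
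\[
T_n:=\int_{\sigma\notin I_\kappa}R_n\,d\pi
\leq q^n\sum_{f\in\Lat}\sum_{|k|\geq m}p(f)R_n(f,\sigma_0q^k).
\]
The square root is subadditive, so
\[
ET_n^{1/2}\leq q^{n/2}\,\bar\alpha^{n-1}\sum_fp(f)^{1/2}\sum_{k\in\Z}\alpha(\sigma_0q^k)
\leq C_2\bar\alpha^{3n/4}.
\]
Thus $P(T_n>\bar\alpha^n)\leq C_2\bar\alpha^{n/4}$, where $C_2$ does not depend on the design.

\emph{Denominator.}
Take $f\in\Lat$ and a compact interval $J\subset(0,\infty)$ with $\pi_\sigma(J)>0$. Put
\[
\Xi(e)=\inf\Big\{\log\frac{\phi_\sigma(e-v)}{\phi_{\sigma_0}(e)}:\
|v|\leq\|f-\eta_0\|,\ \sigma\in J\Big\}.
\]
By (B3)(ii), $\Xi(\epsilon_1)$ is integrable. Moreover
\[
\int R_n\,d\pi\geq p(f)\pi_\sigma(J)\exp\sum_{i\leq n}\Xi(\epsilon_i).
\]
The errors are independent and identically distributed, whatever the design. By the strong law
of large numbers, the conclusion of the lemma holds as soon as
$E\Xi(\epsilon_1)>\log\bar\alpha$.

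In general we arrange this by fixing $f$ and $J$ and taking $\kappa$ large. Under the
additional hypotheses we fix $\kappa$ instead. We let $\|f-\eta_0\|\to0$, and let $J$ shrink
through neighbourhoods of $\sigma_0$. Then $E\Xi(\epsilon_1)\to0$ by dominated convergence,
while $\log\bar\alpha<0$.
\end{proof}

\section{Posterior and predictive convergence}

\subsection{Proof of Theorem \ref{thm:main}}

Let $I=I_\kappa$ be given by Lemma~\ref{lem:scale}. Choose $n_0$ so that, for every design,
with probability at least $1-\delta/3$ we have $\pi(\sigma\notin I\mid\bY_n)\leq\delta/3$ for
all $n\geq n_0$.

The function
\[
\tilde g(x)=\sup_{x'\in\X}\big\{\eta_0(x')-2\|\eta_0\|\,|x-x'|/\delta\big\}
\]
is Lipschitz and satisfies $\eta_0\leq\tilde g\leq\eta^+_\delta-\delta$. Since $\Lat$ is
dense, there is $g\in\Lat$ with $\tilde g\leq g\leq\tilde g+\delta/2$. Apply
Lemma~\ref{lem:barrier} to $g$, with $t$ chosen so that $C'e^{-t}\leq\delta/3$, and put
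$A=e^{Ct}/p(g)$. Now make three choices, none of which involves the design.
\begin{enumerate}
\item By (P3), choose a finite $\mathcal H\subset\Lat$ with
$A\sum_{h\notin\mathcal H}p(h)^{1/2}\leq\delta/6$.
\item Choose $r>0$ so that, for every $h\in\mathcal H$, the function $h-g$ changes by at most
$\delta/4$ between points at distance at most $r$.
\item Choose $N\geq n_0$ with $Ae^{-cN\delta^2/16}\sum_hp(h)^{1/2}\leq\delta/6$.
\end{enumerate}

Suppose that $\eta(x)>\eta^+_\delta(x)$ at some $x$ with $N_n(x,r)\geq N$, and let
$h=\eta\vee g$. Then $(h-g)(x)>\delta/2$. If $h\in\mathcal H$, it follows that
$(h-g)(x_i)>\delta/4$ for at least $N$ indices $i\leq n$, so $D_n(h-g)\geq N\delta^2/16$.
Summing (\ref{eq:barrier}) over all possible $h$, the conditional posterior probability of
such a violation is at most $\delta/6+\delta/6$. This holds for all $n$ and all $\sigma\in I$,
outside an event of probability at most $\delta/3$.

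The lower envelope is treated in the same way, after which we take the smaller $r$ and the
larger $N$. For $n<N$ the assertion is vacuous. For $n\geq N$, integrate over $\sigma$. The
three exceptional events have total probability at most $\delta$, and outside them the three
posterior bounds add up to at most $\delta$. \qed

\subsection{Proof of Theorem \ref{thm:sup}}

Let $0<\delta'<\min\{\delta,1\}$, and take $r$ and $N$ from Theorem~\ref{thm:main} for
$\delta'$. Cover the compact set $\X_\infty$ by finitely many open balls of radius $r/2$ with
centres in $\X_\infty$. The design visits each of them infinitely often. So for all large $n$
we have $N_n(x,r)\geq N$ for every $x\in\X_\infty$.

The envelopes widen as $\delta$ increases. Hence, with probability at least $1-\delta'$,
\[
\liminf_n\pi\big(\eta^-_\delta\leq\eta\leq\eta^+_\delta\text{ on }\X_\infty\mid\bY_n\big)
\geq1-\delta' .
\]
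Let $\delta'\downarrow0$, and then intersect over rational $\delta$. The statement for
continuous $\eta_0$ follows by uniform continuity. \qed

\subsection{Proof of Theorem \ref{thm:pred}}

(a) Choose $\delta_1>0$ so that $\phi_\sigma(\cdot-v)$ is within $\delta/2$ of
$\phi_{\sigma_0}$ in total variation whenever $|v|\leq\delta_1$ and
$|\sigma-\sigma_0|\leq\delta_1$. Combine Theorem~\ref{thm:main}, the uniform continuity of
$\eta_0$, and the second part of Lemma~\ref{lem:scale}. They give $r$ and $N$, independent of
the design, such that with probability at least $1-\delta$,
\[
\pi\big(|\eta(x)-\eta_0(x)|\leq\delta_1,\ |\sigma-\sigma_0|\leq\delta_1\mid\bY_n\big)
\geq1-\delta/2
\]
for all $n$ and $x$ with $N_n(x,r)\geq N$. On this event, convexity of total variation gives
$\rho_{TV}(P^n,F^n_\pi)\leq\delta$ whenever $N_{n-1}(x_n,r)\geq N$.

Partition $\X$ into $k$ sets of diameter at most $r$. The inequality $N_{n-1}(x_n,r)<N$ can
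hold only during the first $N$ visits to each set. So $M_\delta=kN$ has the required property.
In particular $P(\limsup_n\rho_{TV}(P^n,F^n_\pi)>\delta)\leq\delta$ for all $\delta>0$, which
gives almost sure convergence.

(b) There are points $z_k\to z$ with $\eta_0(z_k)\to v\neq\eta_0(z)$. Let $\tau>0$ be the
total variation distance between $\phi_{\sigma_0}(\cdot-v)$ and
$\phi_{\sigma_0}(\cdot-\eta_0(z))$. Suppose that $x_1,\ldots,x_{n-1}$ have been fixed, and let
$e_n(x)$ be the value of $\rho_{TV}(P^n,F^n_\pi)$ when $x_n=x$.

The paths of the prior are continuous. By dominated convergence, the posterior predictive
distribution at $z_k$ tends to the one at $z$ in total variation. The triangle inequality
gives $e_n(z)+\liminf_ke_n(z_k)\geq\tau$. By Fatou's lemma, some non-random point $x$
satisfies $Ee_n(x)\geq\tau/3$. Use this point as $x_n$, successively for $n=2,4,8,\ldots$.
\qed

\subsection{Dense support and (P3) do not suffice}
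\label{subsec:example}

Take $\X=[0,1]$, $\eta_0=0$, $\pi_\sigma$ the point mass at $\sigma_0$, and a dense non-random
design. Let $\pi'$ be a discrete prior on $C(\X)$ with dense support that satisfies (P3) and
has no atom at $0$. For continuous $f\neq0$ we have $ER_n(f,\sigma_0)^{1/2}\to0$. By (P3) and
dominated convergence, $E(\int R_n\,d\pi')^{1/2}\to0$. Choose increasing $n_j$ with
$P(\int R_{n_j}\,d\pi'>4^{-j})\leq2^{-j}$.

Let $f_j$ be smooth, with $\|f_j\|=1$ and $f_j(x_i)=0$ for $i\leq n_j$. Let $\pi_\eta$ be the
equal mixture of $\pi'$ and the distribution with mass $2^{-j}$ at $f_j$, $j\geq1$. It has
dense support and satisfies (P3). Since $R_{n_j}(f_j,\sigma_0)=1$, the Borel--Cantelli lemma
gives $\pi(\|\eta\|=1\mid\bY_{n_j})\to1$ almost surely. So the conclusion of
Theorem~\ref{thm:sup} fails.

\section{The explicit prior and proof of Theorem \ref{thm:rate}}

We use the notation of Section~\ref{subsec:explicit}.

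\subsection{Geometry of the cells}

The cells are convex, and the partition of level $j+1$ refines that of level $j$. We need four
facts.

\begin{itemize}
\item[(G1)] \emph{A cell of level $j$ lies in a box with sides $2^{-j}$. If a continuous $f$
splits a cell, the cell meets the graph of $f$.}

On a cell, each of $v$, $v-x^{(k)}$ and $v+x^{(k)}$ stays in an interval of length $2^{-j}$.
This gives the first statement. The second follows from convexity and the intermediate value
theorem.

\item[(G2)] \emph{A box with sides at most $a2^{-j}$ meets at most $C_{a,d}\,m_j^{2d+2}$ cells
of level $j$.}

There are $d(2m_j+1)$ pairs $(b,k)$. For each of them, at most $a(1+m_j)+1$ of the
corresponding graphs meet the box. So the number $H$ of hyperplanes meeting the box is
$O(m_j^2)$. These hyperplanes cut $\R^{d+1}$ into at most $(H+1)^{d+1}$ open regions. Points
on the hyperplanes give no further cells, because raising $v$ slightly does not change the
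cell of $(x,v)$.

\item[(G3)] \emph{A cell of level $j$ contains at most $k_j=C_dm_j^{2d+2}$ cells of level
$j+1$.}

This follows from (G1), (G2) and $m_{j+1}\leq2m_j$.

\item[(G4)] \emph{Every $f\in\Lat$ has $\En(f)<\infty$ and is Lipschitz with constant
$m_{\lceil\En(f)\rceil}$.}

Each $S_j(f)$ is finite by (G1) and (G2). It vanishes once $f$ is in the lattice generated by
$\mathcal A_j$. If $S_j(f)\geq1$, then $S_i(f)\geq1$ for all $i\leq j$, and so
$\En(f)\geq j+1$. Thus $S_j(f)=0$ for $j=\lceil\En(f)\rceil$. Then every point $(x,f(x))$ lies
on the graph of a member of $\mathcal A_j$. Otherwise it would share a cell with the points
just below it, and $f$ would split that cell. As $f$ is bounded, it is a continuous selection
from finitely many $m_j$-Lipschitz affine functions. Restricting to line segments shows that
it is $m_j$-Lipschitz.
\end{itemize}

\subsection{Verification of (P1)--(P3)}

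Let $\eta_0$ be Lipschitz with constant at most $K/2$, where $K$ is a positive integer. Let
$G_j=2^{-j}\Z^d\cap[0,1]^d$. For $w\in G_j$ define the cone
\[
c_{j,w}(x)=2^{-j}\big\lceil2^j\eta_0(w)\big\rceil+K|x-w| .
\]
It is a maximum of members of $\mathcal A_i$ whenever $i\geq j$ and $m_i\geq K$. It satisfies
\begin{equation}
\eta_0(x)+\tfrac K2|x-w|\leq c_{j,w}(x)\leq\eta_0(x)+2^{-j}+\tfrac{3K}2|x-w| .
\label{eq:cone}
\end{equation}
Hence $\min_{w\in G_j}c_{j,w}\to\eta_0$ uniformly. Lipschitz functions are dense in
$C([0,1]^d)$, so the countable lattice $\Lat$ is dense. The functional $\En$ is submodular by
Lemma~\ref{lem:cut}. It remains to show that $\sum_fe^{-s\En(f)}<\infty$ for every $s>0$.

Write $\lambda_j=m_j^{2d+3}$. Let $j\leq J$, let $B$ be a cell of level $j$, and let
$U\subset B$ be a union of cells of level $J$. Give $U$ the weight
$\exp(-s\sum_{i\geq j}\lambda_i\nu_i)$, where $\nu_i$ counts the cells of level $i$ in $B$
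that meet both $U$ and $B\setminus U$. Let $T_{j,J}$ be the supremum over $B$ of the total
weight of all such $U$. Either $U\in\{\emptyset,B\}$, or $\nu_j=1$ and $U$ is specified by its
traces on the cells of level $j+1$. By (G3),
\[
T_{J,J}=2,\qquad T_{j,J}\leq2+e^{-s\lambda_j}\,T_{j+1,J}^{\,k_j}\quad(j<J).
\]
Since $\lambda_j/k_j\to\infty$, there is $j_s$ with $e^{-s\lambda_j}3^{k_j}\leq1$ for
$j\geq j_s$. Downward induction gives $T_{j,J}\leq3$ for $j_s\leq j\leq J$. At most $j_s$
further steps of the recursion give $T:=\sup_JT_{0,J}<\infty$.

If $\|f\|\leq l$ for an integer $l\geq1$, then $U_f$ is determined by its traces on the cells
of level $0$ that meet $[0,1]^d\times[-l,l]$. By (G2) there are at most $C_d'\,l$ of these.
Therefore
\[
\sum_{f\in\Lat}e^{-s\En(f)}\leq\sum_{l\geq1}e^{-s(l-1)^2}\,T^{C_d'l}<\infty .
\]

\subsection{Majorants with large prior mass}

The next lemma provides a function that lies above the truth everywhere and is close to it at
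one point. Its resolution becomes coarser away from that point, which keeps its energy small.

\begin{lemma}
\label{lem:major}
Let $\eta_0$ and $K$ be as above. For each $J\geq0$ and $z\in G_J$ there is $g_{J,z}\in\Lat$
that is $K$-Lipschitz and satisfies
\begin{itemize}
\item[(i)] $\eta_0\leq g_{J,z}\leq\eta_0+2K$ on $[0,1]^d$;
\item[(ii)] $g_{J,z}(x)\leq\eta_0(x)+2K2^{-J}$ if $|x-z|\leq2^{-J}$;
\item[(iii)] $\En(g_{J,z})\leq C_3(J+1)m_J^{4d+5}$, where $C_3$ depends only on $d$, $K$ and
$\|\eta_0\|$.
\end{itemize}
There are minorants with the corresponding properties.
\end{lemma}

\begin{proof}
Fix $z$. For $j\leq J$ put
\[
g_j=\min\big\{c_{i,w}:\ 0\leq i\leq j,\ w\in G_i,\ |w-z|\leq17\cdot2^{-i}\big\},
\]
and let $g_{J,z}=g_J$. Each $g_j$ is $K$-Lipschitz, and $g_j\geq\eta_0$ by (\ref{eq:cone}).
Taking for $w$ a point of $G_i$ nearest to $x$ gives
\begin{equation}
g_j(x)\leq\eta_0(x)+2K2^{-i}\qquad\text{if }i\leq j\text{ and }|x-z|\leq16\cdot2^{-i}.
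\label{eq:near}
\end{equation}
The cases $i=0$ and $i=J$ prove (i) and (ii).

We next show that for $j<J$,
\begin{equation}
g_J(x)=g_j(x)\qquad\text{if }\varrho:=|x-z|\geq17\cdot2^{-j}.
\label{eq:far}
\end{equation}
A cone of level greater than $j$ in the definition of $g_J$ has $|w-z|\leq\varrho/2$, and so
$|x-w|\geq\varrho/2$. By (\ref{eq:cone}), its value at $x$ is at least
$\eta_0(x)+K\varrho/4$. On the other hand, define $i$ by
$8\cdot2^{-i}<\varrho\leq16\cdot2^{-i}$. Since $17\cdot2^{-j}\leq\varrho\leq1$, we have
$0\leq i<j$. By (\ref{eq:near}), $g_j(x)<\eta_0(x)+K\varrho/4$. This proves (\ref{eq:far}).

Let $j_0$ be the first index with $m_{j_0}\geq K$. For $j\geq\max\{j_0,J\}$, the function
$g_J$ is in the lattice generated by $\mathcal A_j$, so $S_j(g_J)=0$. For $j<j_0$, property
(i), (G1) and (G2) bound $S_j(g_J)$ by a constant.

Finally let $j_0\leq j<J$. Then $g_j$ splits no cell of level $j$. By (\ref{eq:far}), a cell
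of this level that is split by $g_J$ contains a point $(x,v)$ with $|x-z|<17\cdot2^{-j}$. By
(G1), it also contains a point $(x',g_J(x'))$, and $|x'-z|\leq18\cdot2^{-j}$. So it meets the
box with sides $36K2^{-j}$ centred at $(z,g_J(z))$. By (G2), $S_j(g_J)=O(m_j^{2d+2})$.
Inserting these bounds in (\ref{eq:explicit}) proves (iii).

For minorants, apply the construction to $-\eta_0$ and change the sign. Each $\mathcal A_j$ is
closed under a change of sign, so the same count of split cells applies.
\end{proof}

\subsection{Proof of the rate}

Let $I=I_\kappa$ be given by Lemma~\ref{lem:scale}, so that
$\pi(\sigma\notin I\mid\bY_n)\to0$ almost surely. For large $n$ put
\[
b_n=(\log n)(\log\log n)^{4d+5},\qquad
\mathcal G_n=\{g_{J,z}:2^J\leq n,\ z\in G_J\}.
\]
The family $\mathcal G_n$ has $O(n^d)$ members. By Lemma~\ref{lem:major}, each has energy
$O(b_n)$.

Apply Lemma~\ref{lem:barrier} to each $g\in\mathcal G_n$, with $M=2K$ and $t=(d+2)\log n$. The
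total exceptional probability is $O(n^{-2})$. By the Borel--Cantelli lemma, almost surely for
all large $n$,
\[
\pi(\eta\vee g=h\mid\sigma,\bY_n)\leq\exp\big\{C_4b_n-\tfrac12\En(h)-cD_n(h-g)\big\}
\]
for all $g\in\mathcal G_n$, $h\in\Lat$ and $\sigma\in I$, where $C_4$ is a constant. Put
$A=C_4+1$, and consider the event
\begin{equation}
\tfrac14\En(\eta\vee g)+cD_n(\eta\vee g-g)\leq Ab_n\qquad\text{for all }g\in\mathcal G_n .
\label{eq:good}
\end{equation}
Uniformly in $\sigma\in I$, its complement has conditional posterior probability at most
\[
|\mathcal G_n|\,e^{-b_n}\sum_he^{-\En(h)/4},
\]
which tends to zero. So the posterior probability of (\ref{eq:good}) tends to one almost
surely.

Let $\eta$ satisfy (\ref{eq:good}). Fix $x\in[0,1]^d$ and $r\in[2/n,1]$ with $N_n(x,r)\geq1$.
Choose $J$ with $r/2<2^{-J}\leq r$, let $z$ be a point of $G_J$ nearest to $x$, and put
$g=g_{J,z}\in\mathcal G_n$ and $u=\eta\vee g-g$. Since $\En(\eta\vee g)\leq4Ab_n$, fact (G4)
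shows that $u$ is Lipschitz with constant $O(\log\log n)$. Since $D_n(u)\leq Ab_n/c$, some
design point $x_i$ within distance $r$ of $x$ satisfies
\[
u(x_i)^2\wedge1\leq\frac{Ab_n}{cN_n(x,r)} .
\]
Also $\eta(x)-\eta_0(x)\leq u(x)+2Kr$, by Lemma~\ref{lem:major}(ii). Together these give
\begin{equation}
\big(\eta(x)-\eta_0(x)\big)\wedge1\leq
C_5(\log\log n)^{2d+5/2}\bigg\{r+\sqrt{\frac{\log n}{N_n(x,r)}}\bigg\},
\label{eq:final}
\end{equation}
where $C_5\geq1$ does not depend on $n$, $x$, $r$ or $\eta$.

For large $n$, inequality (\ref{eq:final}) is trivial if $r>1$ or $N_n(x,r)=0$. If $r<2/n$,
replacing $r$ by $2/n$ at most doubles the expression in braces, because
$2/n\leq(\log n/n)^{1/2}$. So (\ref{eq:final}) holds for all $r>0$, with $2C_5$ in place of
$C_5$. Take the infimum over $r$, and note that $2C_5\leq(\log\log n)^{1/2}$ for large $n$.
The minorants give the same bound for $\eta_0(x)-\eta(x)$. This completes the proof of
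Theorem~\ref{thm:rate}. \qed

\begin{thebibliography}{99}

\bibitem[Ahlswede and Daykin(1978)]{AD78}
Ahlswede, R. and Daykin, D.~E. (1978). An inequality for the weights of two families of sets,
their unions and intersections. {\em Z. Wahrscheinlichkeitstheorie verw. Gebiete}, {\bf 43},
183--185.

\bibitem[Bach(2013)]{Bach13}
Bach, F. (2013). Learning with submodular functions: a convex optimization perspective.
{\em Foundations and Trends in Machine Learning}, {\bf 6}, 145--373.

\bibitem[Barron and Cover(1991)]{Barron91}
Barron, A.~R. and Cover, T.~M. (1991). Minimum complexity density estimation.
{\em IEEE Transactions on Information Theory}, {\bf 37}, 1034--1054.

\bibitem[Castillo(2014)]{Castillo14}
Castillo, I. (2014). On Bayesian supremum norm contraction rates.
{\em The Annals of Statistics}, {\bf 42}, 2058--2091.

\bibitem[Chatterjee and Bhattacharya(2018)]{CB18}
Chatterjee, D. and Bhattacharya, S. (2018). Posterior convergence of Gaussian and general
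stochastic process regression under possible misspecifications. arXiv:1810.10495.

\bibitem[Choi(2009)]{Choi09}
Choi, T. (2009). Asymptotic properties of posterior distributions in nonparametric regression
with non-Gaussian errors. {\em Annals of the Institute of Statistical Mathematics}, {\bf 61},
835--859.

\bibitem[Choi and Schervish(2007)]{Choi07}
Choi, T. and Schervish, M.~J. (2007). On posterior consistency in nonparametric regression
problems. {\em Journal of Multivariate Analysis}, {\bf 98}, 1969--1987.

\bibitem[Coram and Lalley(2006)]{Coram06}
Coram, M. and Lalley, S.~P. (2006). Consistency of Bayes estimators of a binary regression
function. {\em The Annals of Statistics}, {\bf 34}, 1233--1269.

\bibitem[Ehring et~al.(2025)]{Ehring25}
Ehring, T., Vogel, M.-P., and Haasdonk, B. (2025). Escaping the native space of Sobolev
kernels by interpolation. arXiv:2512.07262.

\bibitem[Fortuin et~al.(1971)]{FKG71}
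Fortuin, C.~M., Kasteleyn, P.~W., and Ginibre, J. (1971). Correlation inequalities on some
partially ordered sets. {\em Communications in Mathematical Physics}, {\bf 22}, 89--103.

\bibitem[Ga\"iffas(2009)]{Gaiffas09}
Ga\"iffas, S. (2009). Uniform estimation of a signal based on inhomogeneous data.
{\em Statistica Sinica}, {\bf 19}, 427--447.

\bibitem[Hangelbroek et~al.(2010)]{Hangelbroek10}
Hangelbroek, T., Narcowich, F.~J., and Ward, J.~D. (2010). Kernel approximation on manifolds
I: bounding the Lebesgue constant. {\em SIAM Journal on Mathematical Analysis}, {\bf 42},
1732--1760.

\bibitem[Hoeffding(1963)]{Hoeffding63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables.
{\em Journal of the American Statistical Association}, {\bf 58}, 13--30.

\bibitem[Hoffmann et~al.(2015)]{Hoffmann15}
Hoffmann, M., Rousseau, J., and Schmidt-Hieber, J. (2015). On adaptive posterior concentration
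rates. {\em The Annals of Statistics}, {\bf 43}, 2259--2295.

\bibitem[Kalai and Lehrer(1994)]{Kalai94}
Kalai, E. and Lehrer, E. (1994). Weak and strong merging of opinions.
{\em Journal of Mathematical Economics}, {\bf 23}, 73--86.

\bibitem[Kulkarni et~al.(2002)]{Kulkarni02}
Kulkarni, S.~R., Posner, S.~E., and Sandilya, S. (2002). Data-dependent $k_n$-NN and kernel
estimators consistent for arbitrary processes. {\em IEEE Transactions on Information Theory},
{\bf 48}, 2785--2788.

\bibitem[Ro\v{c}kov\'a and Rousseau(2024)]{Rockova24}
Ro\v{c}kov\'a, V. and Rousseau, J. (2024). Ideal Bayesian spatial adaptation.
{\em Journal of the American Statistical Association}, {\bf 119}, 2078--2091.

\bibitem[Ryabko(2018)]{Ryabko18}
Ryabko, D. (2018). Finite-time optimality of Bayesian predictors. arXiv:1812.08292.

\bibitem[Schmidt-Hieber and Zamolodtchikov(2024)]{SHZ24}
Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric
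least squares estimator with applications to transfer learning. {\em Bernoulli}, {\bf 30},
1845--1877.

\bibitem[Seeger et~al.(2008)]{Seeger08}
Seeger, M.~W., Kakade, S.~M., and Foster, D.~P. (2008). Information consistency of
nonparametric Gaussian process methods. {\em IEEE Transactions on Information Theory},
{\bf 54}, 2376--2382.

\bibitem[Shalizi(2009)]{Shalizi09}
Shalizi, C.~R. (2009). Dynamics of Bayesian updating with dependent data and misspecified
models. {\em Electronic Journal of Statistics}, {\bf 3}, 1039--1074.

\bibitem[Stone(1982)]{Stone82}
Stone, C.~J. (1982). Optimal global rates of convergence for nonparametric regression.
{\em The Annals of Statistics}, {\bf 10}, 1040--1053.

\bibitem[Vazquez and Bect(2009)]{Vazquez10}
Vazquez, E. and Bect, J. (2009). Pointwise consistency of the kriging predictor with known
mean and covariance functions. arXiv:0912.1479.

\bibitem[Ville(1939)]{Ville39}
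Ville, J. (1939). {\em \'Etude critique de la notion de collectif}. Gauthier-Villars, Paris.

\bibitem[Walker(2004)]{Walker04}
Walker, S. (2004). New approaches to Bayesian consistency. {\em The Annals of Statistics},
{\bf 32}, 2028--2043.

\bibitem[Yoo and Ghosal(2016)]{Yoo16}
Yoo, W.~W. and Ghosal, S. (2016). Supremum norm posterior contraction and credible sets for
nonparametric multivariate regression. {\em The Annals of Statistics}, {\bf 44}, 1069--1102.

\end{thebibliography}

\end{document}
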